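# A Short Proof of the Adaptive Scaling Law for Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent paper derives the risk curve and learning-rate schedule of online SGD on a quadratic network whose step size adapts to accumulated prediction errors. We give a short proof of this result. After a diagonal rescaling, the distance from the student's error matrix to an operator-norm ball cannot increase along the population flow. One scalar martingale inequality then shows that SGD follows explicit logistic curves, and a scalar comparison gives the exponents. The proof covers the original widths, step sizes and growing time horizon, with a smaller failure probability. It also corrects the printed law in certain noiseless cases where that law is false.

## 1 Introduction

Quadratic networks are among the few feature-learning models whose scaling laws can be derived rigorously. The data follow

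$$y=\sum_{j=1}^r\lambda_j\frac{\langle\theta_j,x\rangle^2-1}{\sqrt2}+\sigma\zeta,\qquad x\sim\mathcal N(0,I_d),\qquad \lambda_j\asymp j^{-\alpha}.\tag{1.1}$$

A student trained from small initialization recovers the directions $\theta_j$ one at a time, and these transitions add up to a power law (Ben Arous et al., 2025).

Anonymous (2027), henceforth AO, divide the learning rate by the square root of a discounted sum of past losses. Their main result is their Theorem 2, made formal as their Theorem 3. It says that the risk of online SGD decays first with exponent $1-2\alpha$ and then with exponent $\frac{1-2\alpha}{2\alpha}$. Their proof encloses blocks of the Gram matrix between three matrix recursions, and bounds a matrix martingale separately in each learning phase. This raises a question:

*Can the whole stochastic trajectory be controlled by one potential function?*

It can, with the help of a crude bound on the trace. The potential is a squared Euclidean distance, so analyzing one SGD step amounts to expanding a square.

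### 1.1 Our Contributions

- *A short proof of the main theorem.* Appendices A and B prove Theorem 2. Apart from standard Gaussian estimates, they use only a sample covariance bound and a scalar martingale inequality, both stated in Appendix D.
- *A tracking result.* Proposition 1 describes the Gram matrix at every step, including during transitions. It allows any small predictable step sizes and needs neither eigengaps nor a power law.
- *The population dynamics.* Appendix C proves AO's warm-up theorem for every width, without importing the sequential recovery theorem of Ben Arous et al. (2025).

| | AO | This paper |
|---|---|---|
| Deterministic argument | three matrix comparison recursions | one trace inequality |
| Concentration along the path | matrix-valued, with clipping | scalar, without clipping |
| Variance estimate | separate for each phase | one bound for all steps |
| Adaptive feedback | limiting ODE and power-law ansatz | direct comparison |
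| Inverse base step size | $d\log^{5.5}d$ | $d\log^5d$ up to any $d\,\mathrm{polylog}\,d$ |
| Failure probability | $o(d^{-2})+O(r_s^{-2})$ | $O(d^{-3})$ |

Table 1: The two proofs of the discrete-time scaling law, for a stability constant of order one.

### 1.2 Additional Related Works

**Quadratic networks.** The closest works are AO and Ben Arous et al. (2025), who introduced the matrix comparison method for SGD on the Stiefel manifold. From these papers we take the logistic reference curves, the division into head and tail directions, and the idea of measuring noise relative to a reference trajectory. The time change and the limiting equation for the clock are due to AO. The closed-form solution in Appendix C is classical; see Martin et al. (2024). Scaling laws in related models are studied by Ren et al. (2025), Ziyin et al. (2026) and Lavie et al. (2026). We know of no other proof of AO's theorem.

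**Contraction and potential arguments.** Riccati flows contract the invariant metrics on positive definite matrices (Bougerol, 1993; Gaubert & Qu, 2014). Lemma 2 is an elementary relative of this fact that allows singular matrices. Controlling a random process through its squared distance to a convex set goes back at least to Blackwell (1956). Lemma 4 ends with the usual ratio argument for sublinear operators (Thompson, 1963). The new ingredient is a choice of rescaling and convex set that makes these ideas apply to a low-rank student.

## 2 Problem Setting

**Notation.** Put $L=\log d$ and $a=2-1/\alpha\in(0,2)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle X,Y\rangle=\operatorname{Tr}(X^\top Y)$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed exponents and on the constants in the assumptions. Throughout, $d$ is sufficiently large.

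### 2.1 Student-teacher Setting

**Teacher network.** In (1.1) the $\theta_j$ are orthonormal, $\alpha>1/2$, and $r\asymp d^\beta$ with $\beta\in(0,1]$. The $\lambda_j$ are strictly decreasing, with $\sum_j\lambda_j^2=1$. The noise $\zeta$ is independent, centered and sub-exponential with unit variance, and $0\le\sigma\lesssim1$. By rotation invariance we take the $\theta_j$ to be coordinate vectors. Let $\Psi=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda_j=0$ for $j>r$.

**Student network.** The weights $W\in\mathbb R^{d\times r_s}$ start with independent $\mathcal N(0,1/d)$ entries. The prediction is $\hat y=\langle G,H\rangle$, where

$$G=\frac1{r_s}WW^\top,\qquad H=\frac{xx^\top-I}{\sqrt2}.$$

**Training objective.** The excess risk is $\mathcal R=\|\Psi-G\|_F^2$. Gaussian fourth moments give

$$\mathbb E(y-\hat y)^2=\mathcal R+\sigma^2,\qquad \mathbb E[(y-\hat y)H]=\Psi-G.\tag{2.1}$$

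## 3 Main Results

Both algorithms below have a stability constant $0<\epsilon\lesssim1$. Their risk and learning rate are described by

$$\mathcal S(t)=(1+t)^{1-2\alpha}+\Big(1+\frac t{\sigma^2}\Big)^{\frac{1-2\alpha}{2\alpha}}+\Big(1+\frac t{\sqrt\epsilon}\Big)^{\frac{1-2\alpha}{\alpha}},\qquad \Gamma_j=\lambda_j^{\frac{1-\alpha}\alpha}\wedge\frac{\lambda_j}{\sigma^2}\wedge\frac1{\sqrt\epsilon}.\tag{3.1}$$

Terms containing $\sigma$ are omitted when $\sigma=0$. At time $t$, both algorithms give the loss from time $s$ a weight of order $(s/t)^p$, with $p\ge0$. We assume that at least one of the following holds:

$$\text{(a) } p>2\alpha-2;\qquad\text{(b) }\sigma\asymp1;\qquad\text{(c) }\alpha>1\text{ and }\epsilon\asymp1.\tag{M}$$

### 3.1 Warm Up: Continuous Adaptive Dynamics

After absorbing the factor $r_s/4$ into the gradient, AO's population flow is

$$\partial_tW=\gamma(t)(\Psi-G)W,\qquad\gamma(t)=\Big(\epsilon+\frac1L\int_0^t(s/t)^q(\mathcal R(s)+\sigma^2)\,ds\Big)^{-1/2}.$$

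To take a limit in $d$, fix $\sigma$, $\epsilon$ and $q\ge0$, and let the $\lambda_j$ come from normalizing a fixed sequence. Let $r_s\ge1$ be fixed or tend to infinity. In starred quantities, $\lambda_j$ and $r_s$ denote their limits. Define

$$\mathcal R_*(x)=1-\sum_{i\le r_s}\lambda_i^2\,\mathbb 1\{2\lambda_ix\ge1\},$$

$$F_*(0)=0,\qquad F_*'(t)=\Big(\epsilon+\int_0^t(s/t)^q\big(\mathcal R_*(F_*(s))+\sigma^2\big)ds\Big)^{-1/2}.\tag{3.2}$$

Since $\mathcal R_*$ is a step function, (3.2) determines the increasing function $F_*$ uniquely, one step after another.

**Theorem 1.** *Fix $t_0>0$. The following hold with probability $1-O(d^{-3})-o(r_s^{-2})$.*

1. ***Exact risk curve.*** *If $t\in(0,t_0]$ and $F_*(t)$ is not a jump of $\mathcal R_*$, then $\mathcal R(tL)=\mathcal R_*(F_*(t))+o(1)$ and $\gamma(tL)=F_*'(t)+o(1)$. At such times,*
$$F_*''=-\tfrac12\big(\mathcal R_*(F_*)+\sigma^2+q\epsilon/t\big)(F_*')^3+\tfrac q{2t}F_*'.$$
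2. ***Asymptotic risk.*** *Under (M) with $p=q$, we have $\mathcal R_*(F_*(t))\asymp\mathcal S(t)+\sum_{i>r_s}\lambda_i^2$.*
3. ***Learning rate.*** *Under the same condition, $F_*'(t)\asymp\Gamma_j$ whenever $1/\lambda_j\le F_*(t)<1/\lambda_{j+1}$ and $j\le r_s$. If $\sigma\asymp1$, this holds for every $j$.*

AO print the transitions at $1/\lambda_i$. With their normalization, $G_{ii}$ initially grows like $\mathrm e^{2\lambda_i\int\gamma}/d$, so the correct location is $1/(2\lambda_i)$.

### 3.2 Discrete Dynamics: Online Adaptive Algorithm

At each step, draw a fresh sample with matrix $H_{k+1}$ and residual $e_{k+1}=y_{k+1}-\langle G_k,H_{k+1}\rangle$. Starting from $\nu_0=0$, the algorithm of AO (their Appendix C) is

$$W_{k+1}=(I+\gamma_ke_{k+1}H_{k+1})W_k,\tag{3.3}$$

$$\gamma_k=\frac{\eta}{\sqrt{\nu_k/L+\epsilon}},\qquad\nu_{k+1}=\eta e_{k+1}^2+\Big(1-\frac{q-1}{k+q}\Big)\nu_k.\tag{3.4}$$

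Write $t_k=k\eta/L$ for rescaled time and $F_k=\sum_{s<k}\gamma_s$ for the *clock*. Let $\mathbb E_k$ denote expectation given $W_0$ and the first $k$ samples. Here $\sigma$ and $\epsilon$ may depend on $d$.

**Theorem 2 (main theorem).** *Fix $q\ge1$ and $A>5$, and assume (M) with $p=q-1$. Let $r_s\ge\log^2d$ and $\eta=1/(d\rho_d)$, where $L^5/\sqrt\epsilon\lesssim\rho_d\le L^A$. With probability $1-O(d^{-3})$, the following hold for all $k$ with $t_k\le L^{1/(20\alpha)}$.*

1. ***Scaling law.*** *$\mathcal R_k\asymp\mathcal S(t_k)+\sum_{i>r_s}\lambda_i^2$.*
2. ***Learning rate.*** *If $1/\lambda_j\le F_k/L<1/\lambda_{j+1}$, then $\gamma_k/\eta\asymp\Gamma_j$. The same holds with $F_*(t_k)$ in place of $F_k/L$.*

The statement relates to AO's as follows.

- *Parameter range.* The horizon contains their $t_k\le\rho_d^c$, with $c=1/(20\alpha A)$. Their Theorem 3 prints $\rho_d\ll\log^{5.5}d$, while its proof takes $\rho_d\asymp\log^{5.5}d$ (their Propositions 5, 6 and 8). Our range includes this value.
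- *The printed law.* Deleting the $\epsilon$-terms from (3.1) gives the risk in their Theorem 3 and their learning-rate schedule. These terms are redundant if $\alpha\le1$, if $\sigma\asymp1$, or if $\epsilon\lesssim(1+t)^{2-2\alpha}$. For instance, $\epsilon=1/L$ and $\rho_d=L^{5.5}$ give the printed law on the whole horizon. The maximum inside the bracket in their informal Theorem 2 should be a minimum, consistent with their Theorem 3.
- *The $\epsilon$-terms are necessary.* Suppose $\alpha>1$, $\sigma=0$ and $\epsilon\asymp1$. The printed schedule $\lambda_j^{(1-\alpha)/\alpha}$ is then unbounded, whereas $\gamma_k/\eta\le\epsilon^{-1/2}$. Theorem 2 gives the correct law in this case.
- *Condition (M) loses no valid case.* It is automatic for $\epsilon\asymp1$ and $q\ge2$, the setting of their Theorem 3. For fixed $\sigma$, it can fail only if $\sigma=0$ and $p\le2\alpha-2$. A clock of order $t^\alpha$ is then impossible: it would make the accumulator of order $\int_0^t(s/t)^p(1+s)^{1-2\alpha}ds\gg t^{2-2\alpha}$, and hence make its own derivative $o(t^{\alpha-1})$.
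- *Placement of $\epsilon$.* We use the formula for $\gamma_k$ only up to constant factors. The variant with $\epsilon$ outside the square root is therefore covered on replacing $\epsilon$ by $\epsilon^2$.

## 4 Overview of Proof Techniques

**Step 1: Separate the dynamics from the step-size rule.** Let $D(\tau)=\operatorname{diag}(g_i(\tau))$, where

$$g_i'=2g_i(\lambda_i-g_i),\qquad g_i(0)=1/d.$$

Fix $T=L^{11/10}$ and $\delta=L^{-1/3}$.

**Proposition 1.** *Let $r_s\ge L^2$. Run (3.3) with any step sizes $0\le\gamma_k\lesssim1/(dL^5)$, where $\gamma_k$ is determined by $W_0$ and the first $k$ samples. With probability $1-O(d^{-3})$,*

$$\|G_k-D(F_k)\|_F^2\le5\delta\qquad\text{for all }k\le d^2\text{ with }F_k\le T.$$

**Step 2: Rescale the error.** Directions that will be learned need relative accuracy, because they grow from size $1/d$. Relative accuracy in all directions is impossible when $G$ has low rank. We therefore study $E=B^{-1/2}(G-D)B^{-1/2}$, where the diagonal matrix $B$ equals $D$ on the head and is larger on the tail.

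**Step 3: Measure the distance to a ball.** Initially $E$ is small in operator norm, but need not be small in Frobenius norm. Our potential is its squared Frobenius distance to $\{X:\|X\|_2\le\delta\}$. The potential starts at zero, and the population drift cannot increase it. The second-order terms of SGD add only $O(T^3/L^5)$ in total.

**Step 4: Close the feedback loop.** Proposition 1 gives $\mathcal R_k\asymp(1+F_k/L)^{-a}$. An error by a factor $\Lambda$ in the clock thus changes the learning rate by a factor of at most $C\Lambda^{a/2}$. Since $a/2<1$, this forces $\Lambda=O(1)$.

## 5 Conclusion

The adaptive scaling law follows from two separate facts. SGD with small predictable steps follows logistic curves in its own clock, and the equation for that clock is stable under constant-factor errors.

**Limitations and future directions.** Like AO's analysis, ours needs polylogarithmic width and a step size polylogarithmically below $1/d$. We do not treat $\rho_d\ll\log^5d$, and we have not optimized the logarithmic exponents. Coordinatewise methods such as Adam fall outside the update (3.3).

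## A Proof of Proposition 1

### A.1 Definitions and Bounds

Each $g_i$ moves monotonically from $1/d$ towards $\lambda_i$, and $g_i(\tau)\le\mathrm e^{2\lambda_i\tau}/d$. Let $m$ be the number of indices with $\lambda_iT>L/4$. Since $\sum\lambda_i^2=1$, we have $m\le16L^{1/5}$. Define $B(\tau)=\operatorname{diag}(b_i(\tau))$ by

$$b_i(\tau)=\begin{cases}g_i(\tau),&i\le m,\\ T^{-1}\exp\big(2(\lambda_i+T^{-1})(\tau-T)\big),&i>m.\end{cases}$$

**Lemma 1.** *On $[0,T]$:*

1. *$D\preceq B$ and $I/d\preceq B\preceq I$, and $b_i\le1/T$ for $i>m$.*
2. *$\operatorname{Tr}B^{-1}\lesssim Td$ and $\operatorname{Tr}D\le T$.*
3. *$M:=\frac12B'B^{-1}+2D-\Psi\succeq B$.*
4. *The first two derivatives of $\log g_i$ and $\log b_i$ are $O(1)$.*

*Proof.* Every $b_i$ is increasing. For $i>m$ we have $b_i(T)=1/T$ and

$$1/b_i(0)=T\mathrm e^{2+2\lambda_iT}\le\mathrm e^2T\sqrt d\le d.$$

Hence $b_i(\tau)\ge\mathrm e^{2\lambda_i\tau}/d\ge g_i(\tau)$, which gives item 1.

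At most $T^2$ indices have $\lambda_iT>1$, so $\operatorname{Tr}B^{-1}\le md+\mathrm e^2T^3\sqrt d+\mathrm e^4Td\lesssim Td$. Also $g_i'\le\lambda_i^2/2$, so $\operatorname{Tr}D\le1+T/2$. This gives item 2.

For item 3, $M_{ii}$ equals $g_i$ if $i\le m$ and $1/T+2g_i$ otherwise. Item 4 follows from $(\log g_i)'=2(\lambda_i-g_i)$. ∎

For $G\succeq0$ and $\tau\in[0,T]$, put

$$E=E(\tau,G)=B^{-1/2}(G-D)B^{-1/2}.$$

Obtain $N$ from $E$ by replacing each eigenvalue $\mu$ with $\operatorname{sign}(\mu)(|\mu|-\delta)_+$. The potential is

$$\Phi=\|N\|_F^2=\min_{\|X\|_2\le\delta}\|E-X\|_F^2.\tag{A.1}$$

To see the equality, work in an eigenbasis of $E$. Every admissible $X$ has diagonal entries in $[-\delta,\delta]$, and $X=E-N$ is admissible.

Write $E_k,N_k,\Phi_k$ for the values at $(F_k,G_k)$. Call $k$ *good* if

$$F_k\le T,\qquad\Phi_k\le\delta^2,\qquad\operatorname{Tr}G_k\le T.$$

At a good index, $\|E_k\|_2\le2\delta$. The first $m$ rows and columns of $G_k-D(F_k)$ therefore contribute at most $8m\delta^2$ to its squared Frobenius norm. The remaining block has operator norm at most $2\delta/T$ and nuclear norm at most $\operatorname{Tr}G_k+\operatorname{Tr}D\le2T$. Thus

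$$\|G_k-D(F_k)\|_F^2\le8m\delta^2+4\delta\le5\delta.\tag{A.2}$$

In particular, $\|G_k\|_F\lesssim1$. It remains to show that all the indices in Proposition 1 are good.

### A.2 The Population Drift

The velocity of $E$ along the population flow is

$$V=\partial_\tau E+B^{-1/2}(\Psi G+G\Psi-2G^2)B^{-1/2}.$$

**Lemma 2.** *For all $G\succeq0$ and $\tau\in[0,T]$, we have $\langle N,V\rangle\le0$.*

*Proof.* With $X=G-D$, the equation $D'=2\Psi D-2D^2$ gives

$$\Psi G+G\Psi-2G^2-D'=(\Psi-2D)X+X(\Psi-2D)-2X^2.$$

Since $B$, $D$ and $\Psi$ are diagonal, it follows that $V=-ME-EM-2EBE$.

The matrices $N$ and $E$ commute, and $NE\succeq0$. Also $E\succeq-B^{-1}D\succeq-I$, so $NE(I+E)\succeq0$. Therefore

$$\langle N,V\rangle=-2\langle NE,\,M-B\rangle-2\langle NE(I+E),\,B\rangle\le0.\qquad∎$$

### A.3 One Stochastic Step

Put $u_k=\gamma_kT\sqrt d$, so that $u_k\le d^{-1/2}$.

**Lemma 3.** *Suppose $k$ is good and $F_{k+1}\le T$. Let $Z'_{k+1}=\operatorname{Tr}G_{k+1}-\operatorname{Tr}G_k$. There is a random variable $Z_{k+1}\ge\Phi_{k+1}-\Phi_k$ such that*

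$$\mathbb E_kZ_{k+1}\le Cu_k^2,\qquad\mathbb E_kZ'_{k+1}\le\gamma_k/2+Cu_k^2.$$

*Moreover, each $Z\in\{Z_{k+1},Z'_{k+1}\}$ satisfies $\mathbb E_kZ^2\lesssim\delta^2u_k^2$ and $(\mathbb E_k|Z|^L)^{1/L}\le d^{-1/3}$.*

*Proof.* Drop the index $k$ and set $S=e_{k+1}H_{k+1}$. By (3.3) and (2.1),

$$G_{k+1}-G=\gamma(SG+GS)+\gamma^2SGS,\qquad\mathbb E_kS=\Psi-G.$$

We bound all error terms by the single variable $\xi=\sqrt d+\|B^{-1/2}SG^{1/2}\|_F$.

*Moments of $\xi$.* Writing $x$ for the new input,

$$\|B^{-1/2}SG^{1/2}\|_F\le|e_{k+1}|\Big(|B^{-1/2}x|\,|G^{1/2}x|+\sqrt{\operatorname{Tr}B^{-1}\operatorname{Tr}G}\Big).$$

Since $\|\Psi-G\|_F+\sigma\lesssim1$, the bounds (D.1) and the sub-exponential noise give $(\mathbb E_k|e_{k+1}|^\ell)^{1/\ell}\lesssim\ell$. Also $\operatorname{Tr}B^{-1}\operatorname{Tr}G\lesssim T^2d$. Hölder's inequality and (D.1) now yield

$$(\mathbb E_k(\gamma\xi)^\ell)^{1/\ell}\lesssim\ell^2u\qquad(\ell\ge2).\tag{A.3}$$

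*Expansion of $E$.* With $B_+=B(F_{k+1})$,

$$E_{k+1}-E_k=\big[E(F_{k+1},G)-E(F_k,G)\big]+B_+^{-1/2}(G_{k+1}-G)B_+^{-1/2}.$$

The matrix $E(\tau,G)$ is the difference of $B^{-1/2}GB^{-1/2}$ and $B^{-1}D$. At $\tau=F_k$, both have operator norm at most $2$. By Lemma 1(4), the first two derivatives of each of their entries on $[F_k,F_{k+1}]$ are at most a constant times the size of that entry at $F_k$. So $\|\partial_\tau E\|_F\lesssim\sqrt d$, and the bracket equals $\gamma\,\partial_\tau E$ up to a Frobenius error $O(\gamma^2\sqrt d)$.

For the second term, $B_+^{-1/2}=(I+O(\gamma))B^{-1/2}$. Since $\|G^{1/2}B^{-1/2}\|_2^2\le2$, we also have

$$\|B^{-1/2}SGB^{-1/2}\|_F\le\sqrt2\,\xi,\qquad\|B^{-1/2}SGSB^{-1/2}\|_F\le\xi^2.$$

Hence $Y=\partial_\tau E+B^{-1/2}(SG+GS)B^{-1/2}$ satisfies

$$\|E_{k+1}-E_k-\gamma Y\|_F\lesssim\gamma^2\xi^2,\qquad\|Y\|_F\lesssim\xi,\qquad\mathbb E_kY=V.$$

*The potential.* Taking $X=E_k-N_k$ in (A.1) gives $\Phi_{k+1}\le\|N_k+E_{k+1}-E_k\|_F^2$. Expand the square and use $\|N_k\|_F\le\delta$:

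$$\Phi_{k+1}-\Phi_k\le2\gamma\langle N_k,Y\rangle+C(\gamma^2\xi^2+\gamma^4\xi^4)=:Z_{k+1}.$$

The first term is $O(\delta\gamma\xi)$, and its conditional mean is nonpositive by Lemma 2. The claims for $Z_{k+1}$ follow from (A.3), because $u\le\delta$ and $L^8u=o(d^{-1/3})$.

*The trace.* We have

$$Z'_{k+1}=2\gamma e_{k+1}\langle H_{k+1},G\rangle+\gamma^2\|SG^{1/2}\|_F^2.$$

The first term has conditional mean $2\gamma\langle\Psi-G,G\rangle\le\gamma/2$. By (D.1), its conditional $\ell$-th moment norm is $O(\ell^2\gamma)$, and $\gamma\le\delta u$. The second term is at most $\gamma^2\xi^2$, since $B\preceq I$. Applying (A.3) finishes the proof. ∎

### A.4 Summing the Steps

The vectors $B(0)^{-1/2}w_j$, where $w_j$ are the columns of $W_0$, are independent Gaussians with covariance $\Sigma=B(0)^{-1}/d$. The matrix $E_0$ is their sample covariance minus $\Sigma$. Lemma 1 gives $\|\Sigma\|_2\le1$ and $\operatorname{Tr}\Sigma\lesssim T$. By (D.2), with probability at least $1-d^{-3}$,

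$$\|E_0\|_2\lesssim\sqrt{T/r_s}\le L^{-9/20}=o(\delta),$$

so $\Phi_0=0$. Also $\operatorname{Tr}G_0\sim\chi^2_{dr_s}/(dr_s)$ is at most $2$ with probability $1-\mathrm e^{-\Omega(d)}$.

Let $\kappa$ be the first $k$ such that $k$ is not good, or $F_{k+1}>T$, or $k=d^2$. This is a stopping time because $F_{k+1}$ is known at step $k$. We have $F_\kappa\le T$, and so

$$\sum_{k<\kappa}u_k^2\le T^3d\max_k\gamma_k\lesssim L^{-17/10}.$$

Apply Lemma 5 to $Z_{k+1}\mathbb 1\{k<\kappa\}$ and to $Z'_{k+1}\mathbb 1\{k<\kappa\}$, with $v=C\delta^2L^{-17/10}$. With probability $1-O(d^{-3})$,

$$\Phi_\kappa\lesssim L^{-17/10}+\delta L^{-7/20}+d^{-1/4}=o(\delta^2),\qquad\operatorname{Tr}G_\kappa\le2+T/2+o(1)\le T.$$

Thus $\kappa$ is good, and the stop occurred because $F_{\kappa+1}>T$ or $\kappa=d^2$. Every $k\le d^2$ with $F_k\le T$ is therefore good, and (A.2) proves Proposition 1. ∎

## B Proof of Theorem 2

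### B.1 Characterization of the Clock

Let $P(x)=(1+x)^{-a}+\sigma^2$.

**Lemma 4.** *Assume (M). Let $f$ be Lipschitz on a bounded interval $[0,t_0)$, with $f(0)=0$ and right derivative*

$$f'(t)\asymp\Big(\epsilon+\int_0^t(s/t)^pP(f(s))\,ds\Big)^{-1/2}.\tag{B.1}$$

*Then, with constants independent of $t_0$,*

$$1+f(t)\asymp1+\Big(t^\alpha\wedge\frac{\sqrt t}\sigma\wedge\frac t{\sqrt\epsilon}\Big),\qquad(1+f(t))^{-a}\asymp\mathcal S(t).\tag{B.2}$$

*Moreover, $f'(t)\asymp\Gamma_j$ whenever $f(t)\asymp1/\lambda_j$. Any two such functions are within constant factors of each other.*

*Proof.* We construct one solution of (B.1) and compare $f$ with it. Define $h=h(t)\ge0$ by

$$t=h^2(1+h)^{-a}+\sigma^2h^2+\sqrt\epsilon\,h.$$

Each nonzero summand $\varphi(h)$ satisfies $h\varphi'/\varphi\in[1\wedge\alpha^{-1},2]$. Hence $h'\asymp h/t$, and $h$ is comparable to the smallest of the inverses of the summands. This proves (B.2) for $h$. Since $t/h=hP(h)+\sqrt\epsilon$, we also get

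$$(h')^{-2}\asymp\big(hP(h)+\sqrt\epsilon\big)^2\asymp\epsilon+tP(h).\tag{B.3}$$

So $h$ satisfies (B.1) provided that

$$\epsilon+\int_0^t(s/t)^pP(h(s))\,ds\asymp\epsilon+tP(h(t)).$$

The lower bound holds because $P\circ h$ decreases. For the upper bound, $P\circ h\asymp\sigma^2+\mathcal S$ is a sum of four terms. Each satisfies $\psi(s)\le(t/s)^\mu\psi(t)$ for $s\le t$, with $\mu=0,\ 2\alpha-1,\ a/2,\ a$ respectively. A term with $\mu<p+1$ contributes $O(t\psi(t))$. This always covers $\mu=0$ and $\mu=a/2$. Condition (M) handles the other two terms:

- Under (a), both exponents are below $p+1$, since either $a<1$ or $a\le2\alpha-1$.
- Under (b), both terms are $O(\sigma^2)$.
- Under (c), both exponents exceed $1$, so both integrals are $O(1)=O(\epsilon)$.

Now let $\Lambda\in[1,\infty)$ be the supremum on $[0,t_0)$ of $\frac{1+f}{1+h}\vee\frac{1+h}{1+f}$. Then $P(f)$ and $P(h)$ agree within a factor $\Lambda^a$. By (B.1), $f'$ and $h'$ agree within a factor $C\Lambda^{a/2}$. Integrating gives $\Lambda\le C\Lambda^{a/2}$, so $\Lambda\le C^{2\alpha}$.

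Therefore $f'\asymp h'$ and $f\asymp h$, where $h$ does not depend on $p$. Finally, if $h\asymp1/\lambda_j$, then (B.3) gives

$$1/h'\asymp\lambda_j^{(\alpha-1)/\alpha}+\sigma^2/\lambda_j+\sqrt\epsilon\asymp1/\Gamma_j.\qquad∎$$

### B.2 Completing the Proof

Let $K$ be the last index with $t_K\le L^{1/(20\alpha)}$. Then $K<d^2$ and $\gamma_k\le\eta/\sqrt\epsilon\lesssim1/(dL^5)$, so Proposition 1 applies. We work on its event.

**The risk in terms of the clock.** Let $\tau=xL\le T$. If $\lambda_ix\ge1$, the formula

$$1/g_i=1/\lambda_i+(d-1/\lambda_i)\mathrm e^{-2\lambda_i\tau}$$

gives $|\lambda_i-g_i|\le1/d$. For every other index, $|\lambda_i-g_i|\le\lambda_i\vee d^{-1}$. Thus

$$\|\Psi-D(\tau)\|_F^2\le\sum_{\lambda_ix<1}\lambda_i^2+\frac1d\lesssim(1+x)^{-a}.$$

For the reverse bound, choose an integer $j\asymp(1+x)^{1/\alpha}$ with $\lambda_jx\le1/4$. For $j\le i\le2j$ we have $g_i\le d^{-1/2}\le\lambda_i/2$. These indices contribute at least a constant times $j^{1-2\alpha}\asymp(1+x)^{-a}$.

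Since $(1+x)^{-a}\gtrsim L^{-1/5}\gg\delta$, Proposition 1 yields

$$\mathcal R_k\asymp(1+F_k/L)^{-a}\quad\text{and}\quad\mathcal R_k\le2\qquad(k\le k_1),\tag{B.4}$$

where $k_1$ is the largest $k\le K$ with $F_k\le T$.

**The accumulator.** Unrolling (3.4) gives

$$\nu_k=\eta\sum_{s<k}w_{s,k}e_{s+1}^2,\qquad w_{s,k}=\prod_{l=s+2}^k\Big(1+\frac pl\Big)^{-1}\asymp\Big(\frac{s+1}k\Big)^p.$$

Apply Lemma 5 to $\eta e_{s+1}^2\mathbb 1\{\mathcal R_s\le2\}$ for $s<K$, with $v=CK\eta^2\lesssim L^2/d$. With probability at least $1-d^{-3}$, the sums $\eta\sum_{s<k}(e_{s+1}^2-\mathcal R_s-\sigma^2)$ are $O(d^{-1/4})$ for all $k\le k_1$. The weights lie in $[0,1]$ and are monotone in $s$, so summation by parts gives

$$\nu_k=\eta\sum_{s<k}w_{s,k}(\mathcal R_s+\sigma^2)+O(d^{-1/4})\qquad(k\le k_1).\tag{B.5}$$

**The feedback.** Let $f$ interpolate the values $f(t_k)=F_k/L$ linearly. Its slope on $[t_k,t_{k+1})$ is $\gamma_k/\eta=(\epsilon+\nu_k/L)^{-1/2}$. In one step $f$ changes by at most $1$. So for $s<k\le k_1$ and $t\in[t_k,t_{k+1})$, (B.4) gives

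$$\frac\eta Lw_{s,k}(\mathcal R_s+\sigma^2)\asymp\int_{t_s}^{t_{s+1}}(z/t)^pP(f(z))\,dz.$$

The integral over $[t_k,t]$ and the error in (B.5) are both $o(\epsilon)$, because $\epsilon\gtrsim L^{10-2A}$. Hence $f$ satisfies (B.1) on $[0,t_{k_1+1})$.

By Lemma 4 and continuity,

$$F_{k_1+1}\lesssim L(1+t_{k_1+1}^\alpha)\lesssim L^{21/20}=o(T).$$

This forces $k_1=K$. Now (B.4) and (B.2) give $\mathcal R_k\asymp\mathcal S(t_k)$ for all $k\le K$. Item 1 follows because

$$\sum_{i>r_s}\lambda_i^2\lesssim L^{2(1-2\alpha)}\lesssim\mathcal S(t_k).$$

Item 2 is the derivative estimate in Lemma 4. For its second form, $r_s\to\infty$ gives $\mathcal R_*(x)\asymp(1+x)^{-a}$. So $F_*$ satisfies (B.1) with exponent $q$, for which (M) also holds, and $F_*\asymp h\asymp f$. ∎

## C Proof of Theorem 1

**Initialization.** Let $U=W_0/\sqrt{r_s}$ have rows $U_i$. Let $n_0=O(1)$ count the indices $i\le r_s$ whose limiting strengths satisfy $2\lambda_it_0\ge\sqrt\epsilon$. We work on the event that:

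- $\sum_i|U_i|^2\le2$ and $\max_i|U_i|^2\lesssim L/d$;
- each of the first $n_0$ rows has squared distance at least $1/(n_0dL)$ from the span of the other $n_0-1$.

The first condition fails with probability $O(d^{-3})$. Each squared distance is distributed as $\chi^2_\ell/(dr_s)$, with $\ell=r_s-n_0+1\ge r_s/n_0$. Since $\mathbb P(\chi^2_\ell\le\ell/L)\le(\mathrm e/L)^{\ell/2}$, the second fails with probability $o(r_s^{-2})$.

**Closed form.** In the clock $\tau=\int\gamma$, the flow is $G'=\Psi G+G\Psi-2G^2$. Put $Q=2\int_0^\tau\mathrm e^{2s\Psi}ds$. Differentiation verifies that

$$G=\mathrm e^{\tau\Psi}U(I+U^\top QU)^{-1}U^\top\mathrm e^{\tau\Psi}=J^{1/2}\Pi J^{1/2},$$

where

$$J=\mathrm e^{2\tau\Psi}Q^{-1},\qquad X=Q^{1/2}U,\qquad\Pi=I-(I+XX^\top)^{-1}.$$

The diagonal entries of $J$ satisfy $\lambda_i\le J_i\le\lambda_i+1/(2\tau)$. Also $0\preceq\Pi\preceq I$, $\operatorname{Tr}\Pi\le r_s$ and $\Pi_{ii}\le Q_i|U_i|^2$.

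Let $\tau/L\to x\in(0,t_0/\sqrt\epsilon]$, where $x$ is not a jump of $\mathcal R_*$. Let $n\le n_0$ count the indices $i\le r_s$ with $2\lambda_ix>1$.

**Learned directions.** For $i\le n$ we use

$$1-\Pi_{ii}=\min_z\big(|\theta_i-Xz|^2+|z|^2\big).$$

By the distance condition, some $z$ has $(Xz)_j=\mathbb 1\{j=i\}$ for all $j\le n$ and $|z|^2\le n_0dL/Q_i=d^{1-2\lambda_ix+o(1)}$. At most $\tau^2$ indices have $\lambda_j\tau>1$, so

$$1-\Pi_{ii}\le|z|^2\Big(1+\sum_{j>n}Q_j|U_j|^2\Big)\le d^{o(1)}\big(d^{1-2\lambda_ix}+d^{2(\lambda_{n+1}-\lambda_i)x}\big)\to0.$$

**Remaining directions.** We claim that $\sum_{i>n}J_i^2\Pi_{ii}\to0$. If $n=r_s$, this follows from $\operatorname{Tr}\Pi\le r_s$ and the last display. Otherwise $2\lambda_{n+1}x<1$, and splitting the indices at $\lambda_i\tau=1$ gives

$$\sum_{i>n}J_i^2\Pi_{ii}\le\sum_{i>n}J_i\mathrm e^{2\lambda_i\tau}|U_i|^2\lesssim\tau^{-1}+d^{2\lambda_{n+1}x-1+o(1)}\to0.$$

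Let $\Psi_n$ keep the first $n$ diagonal entries of $\Psi$. Since $\Pi^2\preceq\Pi$, we have $\|G\|_F^2=\sum_{i,j}J_iJ_j\Pi_{ij}^2\le\sum_iJ_i^2\Pi_{ii}$. Therefore

$$\|G-\Psi_n\|_F^2\le\sum_iJ_i^2\Pi_{ii}-2\sum_{i\le n}\lambda_iJ_i\Pi_{ii}+\sum_{i\le n}\lambda_i^2\to0,$$

and the risk tends to $\mathcal R_*(x)$.

**The clock.** Let $f_d(t)=L^{-1}\int_0^{tL}\gamma$. The risk decreases along the flow and starts at most $9$, so $f_d'$ lies between two positive constants on $[0,t_0]$. Every subsequence thus has a further subsequence converging uniformly to a strictly increasing limit.

This limit meets the jumps of $\mathcal R_*$ at finitely many times. By dominated convergence it solves (3.2), so it equals $F_*$, and $f_d'\to F_*'$. Differentiating (3.2) gives the ODE and completes item 1.

Put $\omega=\sum_{i>r_s}\lambda_i^2$. For $x\le1/\lambda_{r_s+1}$ we have $\mathcal R_*(x)\asymp(1+x)^{-a}\gtrsim\omega$. Lemma 4 then gives items 2 and 3, together with the growth rate (B.2) for $F_*$. Beyond that point $\mathcal R_*=\omega\gtrsim\mathcal S(t)$, because $\mathcal S$ decreases, so item 2 persists. If $\sigma\asymp1$, then $F_*$ satisfies (B.1) at all times, and item 3 holds for every $j$. ∎

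If the weights are only comparable to $(s/t)^q$, the same argument gives the risk formula and items 2 and 3 for every subsequential limit of the clock. Only the ODE needs the exact weights.

## D Auxiliary Propositions

**Gaussian moments.** For a fixed matrix $X$ and $\ell\ge2$, Gaussian hypercontractivity for polynomials of degree two gives

$$(\mathbb E|Xx|^\ell)^{1/\ell}\lesssim\sqrt\ell\,\|X\|_F,\qquad(\mathbb E|\langle X,H\rangle|^\ell)^{1/\ell}\lesssim\ell\,\|X\|_F.\tag{D.1}$$

**Sample covariance** (Koltchinskii & Lounici, 2017, Corollary 2 of the arXiv version). Let $\hat\Sigma$ be the sample covariance of $n$ independent $\mathcal N(0,\Sigma)$ vectors. Suppose $\|\Sigma\|_2\le1$, $s\ge1$ and $\operatorname{Tr}\Sigma+s\le n$. With probability at least $1-\mathrm e^{-s}$,

$$\|\hat\Sigma-\Sigma\|_2\lesssim\sqrt{(\operatorname{Tr}\Sigma+s)/n}.\tag{D.2}$$

**Rosenthal–Burkholder inequality** (Pinelis, 1994, Theorem 4.1, who credits the real case to Hitczenko). Write $\|Z\|_{(\ell)}=(\mathbb E|Z|^\ell)^{1/\ell}$. For real martingale differences $\Delta_k$ and $\ell\ge2$, with an absolute constant,

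$$\Big\|\max_j\Big|\sum_{k\le j}\Delta_k\Big|\Big\|_{(\ell)}\lesssim\sqrt\ell\,\Big\|\Big(\sum_k\mathbb E_{k-1}\Delta_k^2\Big)^{1/2}\Big\|_{(\ell)}+\ell\,\Big\|\max_k|\Delta_k|\Big\|_{(\ell)}.\tag{D.3}$$

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be adapted, with $n\le d^2$. Suppose $\sum_k\mathbb E_{k-1}Z_k^2\le v$ almost surely and $\|Z_k\|_{(L)}\le d^{-1/3}$ for each $k$. With probability at least $1-d^{-3}$,*

$$\max_{j\le n}\Big|\sum_{k\le j}(Z_k-\mathbb E_{k-1}Z_k)\Big|\lesssim\sqrt{vL}+d^{-1/4}.$$

*Proof.* Apply (D.3) with $\ell=L$ and $\Delta_k=Z_k-\mathbb E_{k-1}Z_k$. The first term is at most $\sqrt{vL}$. The second is at most $2Ln^{1/L}d^{-1/3}\le2\mathrm e^2Ld^{-1/3}\le d^{-1/4}$. By Markov's inequality, a random variable exceeds $\mathrm e^3$ times its $\|\cdot\|_{(L)}$ norm with probability at most $\mathrm e^{-3L}=d^{-3}$. ∎
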